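# Causal Identification under Markov Equivalence: A Short Proof of Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data usually determine a causal diagram only up to Markov equivalence, and the equivalence class is summarized by a partial ancestral graph (PAG). Jaber, Ribeiro, Zhang and Bareinboim [2022] gave an algorithm, CIDP, and a calculus for computing conditional effects $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ from a PAG, and proved both complete. We give a simpler proof of their theorem, for the same algorithm and the same calculus. It rests on a lemma for splicing walks in a PAG. First, the lemma turns the separation tests of the algorithm into a reachability condition. Second, it justifies the recursive steps. Third, it extracts from any failure a hedge connected to the outcome, on which we write down two indistinguishable models. We assume only the soundness of Pearl's do-calculus and five standard facts about PAGs. No earlier completeness theorem is used, either for PAGs or for single diagrams.

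## 1 Introduction

A physician who asks how a treatment $\mathbf X$ affects an outcome $\mathbf Y$ among patients with covariates $\mathbf Z=\mathbf z$ is asking for the conditional effect $P_{\mathbf x}(\mathbf y\mid\mathbf z)$. Given the causal diagram, the do-calculus [Pearl, 1995] and the algorithms built on it [Tian and Pearl, 2002, Shpitser and Pearl, 2006a,b] settle whether this quantity can be computed from the observational distribution. A graph learned from conditional independences is only a PAG, however, and a formula must then hold for all the diagrams it represents.

Zhang [2008a] carried the do-calculus over to PAGs, and Jaber et al. [2019] found a complete algorithm for marginal effects. Jaber et al. [2022, Thm. 4] then proved that CIDP and a strengthened calculus are complete for conditional effects. Their proof, the only one we know, has four layers. Soundness of the calculus passes through a calculus for ancestral graphs and adaptations of path lemmas from Zhang [2006]. Failure of the marginal subroutine is reduced to the completeness theorem of Jaber et al. [2019]. A case analysis converts each failure into a hedge in some diagram. Finally, the completeness theorem of Shpitser and Pearl [2006b] is applied to that diagram.

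Later work has extended the theory. LaPlante and Perković [2025] treat conditional effects with background knowledge and no latent variables. Chen and Mooij [2026] obtain a complete calculus and a complete marginal algorithm under selection bias, and discuss a conditional version. Park and Lee [2026] treat counterfactuals, building on the results of Jaber et al.

In this paper, we replace all four layers by a direct argument. The contributions are as follows.

1. We prove a splicing lemma for a class of walks that covers both m-connecting paths and the paths defining pc-components. It yields one criterion, *relevance*, that justifies every rule application made by the algorithm.
2. We show that any failure of CIDP produces a single kind of obstruction, in a diagram obtained by orienting the PAG and adding at most one bidirected edge.
3. We refute identifiability on that obstruction with two explicit, strictly positive models.

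## 2 Preliminaries

This section fixes the notation. Boldface letters denote sets of variables or their values, and $\mathbf X,\mathbf Y,\mathbf Z$ are disjoint subsets of the observed variables $\mathbf V$.

**Structural Causal Models.** A causal diagram $\mathcal G$ is a graph on $\mathbf V$ with directed and bidirected edges and no directed cycle. A model for $\mathcal G$ computes each variable from its parents and from independent exogenous variables. Two variables may share an exogenous variable only if a bidirected edge joins them. As usual, mechanisms may ignore some arguments, state spaces are not fixed in advance, and $P(\mathbf V)$ is strictly positive. We write $Q[\mathbf T]=P_{\mathbf v\setminus\mathbf t}(\mathbf t)$.

**Ancestral Graphs.** An interior node of a walk is a *collider* if both adjacent edges have an arrowhead at it. A path is *inducing* if every interior node is a collider and an ancestor of an endpoint. The maximal ancestral graph (MAG) of $\mathcal G$ joins two nodes when an inducing path does. The edge is $A\to B$ if $A$ is an ancestor of $B$, and is bidirected if neither is an ancestor of the other. A MAG, read as a diagram, is its own MAG [Richardson and Spirtes, 2002].

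A PAG $\mathcal P$ shows the edge marks common to a Markov equivalence class of MAGs, with circles elsewhere. As in Jaber et al. [2022] there is no selection bias, so its edges are $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$. A diagram is *in the class* if its MAG is. An effect is *identifiable* from $\mathcal P$ if any two models with diagrams in the class and the same $P(\mathbf V)$ agree on it.

**Graphical Notions.** An asterisk stands for any mark. An edge is *into* a node if it has an arrowhead there, and *out of* it if it has a tail there. The same words apply to the ends of a walk. Walks may repeat nodes and may be trivial, that is, have no edge.

A path has *definite status* if each interior node is a collider, has a tail on the path, or has two circles and non-adjacent neighbors. It is *possibly directed* if no edge is into its earlier node. This defines $\mathtt{PossAn}$ and $\mathtt{PossDe}$, both reflexive. A *bucket* is a connected component of the *circle edges* $\circ\!\!-\!\!\circ$.

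An edge $A\to C$ is *visible* if it has a *witness*: a path into $A$ from a node not adjacent to $C$, whose interior nodes are colliders and parents of $C$ [Zhang, 2008a]. Induced subgraphs $\mathcal P_{\mathbf T}$ inherit visibility from $\mathcal P$. We write
$$A\rhd B\quad\text{if } A \text{ and } B \text{ are joined by an edge that is neither into } A \text{ nor visible.}$$
Thus $A\rhd B$ means $A\circ\!\!-\!\!\circ B$, $A\circ\!\!\to B$, or an invisible $A\to B$.

A *pc-walk* has no visible edge and only colliders in its interior. The *pc-component* of $\mathbf A$ consists of the nodes joined to $\mathbf A$ by a pc-walk, or equivalently by such a path. The *region* $\mathcal R^{\mathbf C}_{\mathbf A}$ is the union of the buckets that meet the pc-component of $\mathbf A$ in $\mathcal P_{\mathbf C}$.

**Manipulations in PAGs.** In $\mathcal P_{\overline{\mathbf A}}$, the edges into $\mathbf A$ are deleted. In $\mathcal P_{\underline{\mathbf A}}$, the visible edges out of $\mathbf A$ are deleted and the other edges out of $\mathbf A$ become bidirected. For the query under discussion we always put
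$$\mathbf D=\mathtt{PossAn}(\mathbf Y\cup\mathbf Z)_{\mathcal P_{\mathbf V\setminus\mathbf X}},\qquad \mathbf D_{\mathcal G}=\mathtt{An}(\mathbf Y\cup\mathbf Z)_{\mathcal G_{\mathbf V\setminus\mathbf X}}.$$
If $\mathcal G$ is in the class, its directed edges are possibly directed in $\mathcal P$, so $\mathbf D_{\mathcal G}\subseteq\mathbf D$.

## 3 Causal Calculus for PAGs

Sec. 3.1 recalls the rules, and Sec. 3.2 restates them in terms of walks. All proofs are in the appendices.

### 3.1 The Calculus of Jaber et al.

A path is *definitely m-connecting* given a set if it has definite status, no non-collider is in the set, and every collider has a directed path, possibly trivial, to the set. *Separation* means that no such path exists. We need two of the three rules. For $\mathbf A$ disjoint from $\mathbf X\cup\mathbf Y$, both assert
$$P_{\mathbf x}(\mathbf y\mid\mathbf z)=P_{\mathbf x,\mathbf a}(\mathbf y\mid\mathbf z\setminus\mathbf a).\tag{1}$$

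- **Rule 2** applies if $\mathbf A\subseteq\mathbf Z$ and $\mathbf X\cup(\mathbf Z\setminus\mathbf A)$ separates $\mathbf A$ from $\mathbf Y$ in $\mathcal P_{\overline{\mathbf X},\underline{\mathbf A}}$.
- **Rule 3** applies if $\mathbf A\cap\mathbf Z=\emptyset$ and $\mathbf X\cup\mathbf Z$ separates $\mathbf A$ from $\mathbf Y$ in $\mathcal P_{\overline{\mathbf X},\overline{\mathbf A(\mathbf Z)}}$, where $\mathbf A(\mathbf Z)=\mathbf A\setminus\mathtt{PossAn}(\mathbf Z)_{\mathcal P_{\mathbf V\setminus\mathbf X}}$.

Pearl's rules are the same statements for a diagram, where underlining deletes all edges out of $\mathbf A$. We assume that Pearl's rules are sound. We do not assume this of the PAG rules.

### 3.2 Routes and Relevant Nodes

**Definition 1 (Admissible walk).** *A walk in $\mathcal P$ is $\mathbf Z$-admissible if every interior occurrence of a node of $\mathbf Z$ is a collider, and it has no visible edge out of a node of $\mathbf Z$.*

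Admissibility is preserved by reversal, by taking subwalks, and by deleting the part between two occurrences of a node. In particular, an admissible walk contains an admissible path with the same endpoints. The pc-walks are exactly the $\mathbf V$-admissible walks. Our main tool holds for an arbitrary set $\mathbf Z$.

**Lemma 1 (Splicing).** *Let $p$ be an admissible walk from $S$ to $B$.*

*(a) If $p$ is into $B$ and $B\rhd C$, then some proper initial segment of $p$, followed by one edge into $C$, is admissible.*

*(b) Let $q$ be an admissible walk from $B$ to $S'$. Suppose that $B\notin\mathbf Z$, or that one of $p,q$ is trivial or into $B$. Then some subsequence of their concatenation is an admissible walk from $S$ to $S'$.*

In words, one arrowhead at the meeting point is as good as two.

**Definition 2 (Route).** *A route for $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ is a $\mathbf Z$-admissible walk in $\mathcal P_{\mathbf D}$ that ends in $\mathbf Y$. A node is relevant if a route starts at it.*

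Relevant nodes are a PAG counterpart of the requisite nodes of Shachter [1998]. Reading separation as connectivity within an ancestral set is also classical [Richardson and Spirtes, 2002, Darwiche, 2009]. The gain here is that a route need not have definite status and its colliders need no directed paths, so routes are easy to combine.

**Proposition 1.** *Let $\mathbf A$ be disjoint from $\mathbf X\cup\mathbf Y$, and either contained in $\mathbf Z$ or disjoint from it.*

*(a) If $\mathbf A$ contains no relevant node, then (1) is an instance of rule 2 or rule 3, and it holds in every diagram in the class.*

*(b) If $\mathbf A\subseteq\mathbf Z$ contains a relevant node, then rule 2 does not apply.*

In particular, rule 2 is sound.

**Example 1.** *In the PAG $A\circ\!\!-\!\!\circ B\circ\!\!-\!\!\circ Y$, consider $P(y\mid a,b)$. The edge from $B$ to $Y$ is a route. No route starts at $A$, since $B$ cannot be a collider. Hence $P(y\mid a,b)=P_a(y\mid b)$, while rule 2 does not apply to $B$.*

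## 4 Effect Identification: Completeness of CIDP

Alg. 1 restates Algs. 1 and 2 of Jaber et al. [2022]. Sec. 4.1 treats the marginal subroutine, and Sec. 4.2 treats the whole algorithm.

> **Algorithm 1: CIDP.** The set $\mathbf D$ always refers to the current query.
>
> **Phase I.** While some bucket $\mathbf B$ meets $\mathbf D$ without being contained in it: move $\mathbf B\cap\mathbf X$ from $\mathbf X$ to $\mathbf Z$ if rule 2 permits, and otherwise FAIL.
>
> **Phase II.** While rule 2 permits moving a nonempty set $\mathbf B\cap\mathbf Z$ from $\mathbf Z$ to $\mathbf X$, for some bucket $\mathbf B$: move it.
>
> **Phase III.** Put $E=\sum_{\mathbf d\setminus(\mathbf y\cup\mathbf z)}\mathrm{Identify}(\mathbf D,\mathbf V,P)$ and return $E/\sum_{\mathbf y}E$.
>
> **Function** $\mathrm{Identify}(\mathbf C,\mathbf T,Q)$, where $Q=Q[\mathbf T]$:
>
> 1. If $\mathbf C=\emptyset$, return 1. If $\mathbf C=\mathbf T$, return $Q$.
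> 2. If, in $\mathcal P_{\mathbf T}$, the pc-component of some bucket $\mathbf B\subseteq\mathbf T\setminus\mathbf C$ meets $\mathtt{PossDe}(\mathbf B)$ only in $\mathbf B$, return $\mathrm{Identify}\big(\mathbf C,\ \mathbf T\setminus\mathbf B,\ Q/Q(\mathbf B\mid\mathbf T\setminus\mathtt{PossDe}(\mathbf B))\big)$.
> 3. Otherwise, if $\mathbf R_1=\mathcal R^{\mathbf C}_{\mathbf B}\ne\mathbf C$ for some bucket $\mathbf B\subseteq\mathbf C$, put $\mathbf R_2=\mathcal R^{\mathbf C}_{\mathbf C\setminus\mathbf R_1}$ and return $\mathrm{Identify}(\mathbf R_1,\mathbf T,Q)\,\mathrm{Identify}(\mathbf R_2,\mathbf T,Q)/\mathrm{Identify}(\mathbf R_1\cap\mathbf R_2,\mathbf T,Q)$.
> 4. Otherwise, FAIL.

### 4.1 Marginal Effect Identification

The recursion preserves the following property.

**Definition 3 (Closed set).** *For unions of buckets $\mathbf A\subseteq\mathbf C$, the set $\mathbf A$ is closed in $\mathbf C$ if every edge from $\mathbf C\setminus\mathbf A$ into $\mathbf A$ is visible.*

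**Proposition 2.** *Suppose $\mathbf D$ is a union of buckets. Then Phase III terminates. In every call, $\mathbf C\subseteq\mathbf T$ are unions of buckets and $\mathbf C$ is closed in $\mathbf D$. Any returned expression is derived from the query by Prop. 1(a) and probability manipulations.*

### 4.2 Conditional Effect Identification

The first two phases establish the hypothesis of Prop. 2, and they connect every bucket of $\mathbf D$ to the outcome.

**Lemma 2.** *After Phase II, $\mathbf D$ is a union of buckets, each of which contains a relevant node.*

We certify failure with a form of the hedge of Shpitser and Pearl [2006a,b].

**Definition 4 (Obstruction).** *A $\mathcal G$-route is a walk in the diagram $\mathcal G$ that stays in $\mathbf D_{\mathcal G}$, ends in $\mathbf Y$, and has no edge out of a node of $\mathbf Z$. An obstruction in $\mathcal G$ is a pair $\mathbf H'\subset\mathbf H$ such that:*

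1. *each of the two sets is connected by the bidirected edges among its nodes;*
2. *every node of $\mathbf H\setminus\mathbf H'$ has a child in $\mathbf H$;*
3. *$\mathbf H$ meets $\mathbf X$, $\mathbf H'\subseteq\mathbf D_{\mathcal G}$, and a $\mathcal G$-route starts in $\mathbf H'$.*

The smallest case is a *bow*: $\mathbf H=\{U,V\}$ and $\mathbf H'=\{V\}$, where $U\in\mathbf X$, both $U\to V$ and $U\leftrightarrow V$ are present, and a $\mathcal G$-route starts at $V$.

**Proposition 3.** *If CIDP fails, some diagram in the class has an obstruction for the current query.*

**Proposition 4.** *If $\mathcal G$ has an obstruction, then two models for $\mathcal G$ have the same strictly positive observational distribution and disagree on $P_{\mathbf x}(\mathbf y\mid\mathbf z)$.*

Together these give the theorem of Jaber et al. [2022, Thm. 4].

**Theorem 1 (Completeness).** *CIDP terminates on every PAG and every query $P_{\mathbf x}(\mathbf y\mid\mathbf z)$. If it returns an expression, that expression equals the effect in every diagram in the class, and is derivable by the calculus and probability manipulations. If it fails, the effect is not identifiable in some diagram in the class. Hence both CIDP and the calculus are complete for conditional effects.*

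## 5 Conclusions

We have proved the completeness of CIDP and of the PAG calculus directly. Definite status is handled once, in Lemma 5, and the rest of the argument mostly splices walks. The proof also shows that rules 2 and 3 suffice, and that every failure is witnessed by strictly positive models on a diagram that differs from a MAG by at most one edge.

## A Background Results

Besides Pearl's rules, we use the following published facts.

- **(F1)** If $A*\!\!\to B\circ\!\!-\!\!*\,C$ in $\mathcal P$, then $A*\!\!\to C$ [Zhang, 2008b, Lemma A.1].
- **(F2)** If $\mathcal P$ has a possibly directed path from $A$ to $C$, it has no edge $C*\!\!\to A$ [Maathuis and Colombo, 2015, Lemma 7.5].
- **(F3)** If $A*\!\!\to B\leftarrow\!\!*\,C$ in a MAG of the class and $A,C$ are non-adjacent, then both arrowheads appear in $\mathcal P$. If $\langle W,\dots,A,B,C\rangle$ is a *discriminating path* in $\mathcal P$, then its last edge has no circle at $B$. Here discriminating means that the path has at least three edges, $W$ is not adjacent to $C$, and all nodes strictly between $W$ and $B$ are colliders and parents of $C$ [Zhang, 2008b, rules R0 and R4].
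- **(F4)** If $A\to C$ is visible, no diagram in the class has an inducing path between $A$ and $C$ that is into $A$ [Zhang, 2008a, Lemma 9].
- **(F5)** Turning every $\circ\!\!\to$ into $\to$, and orienting the circle edges of each bucket acyclically without unshielded colliders, gives a MAG in the class. Each bucket has such an orientation with no edge into a prescribed node [Zhang, 2008b, Thm. 2; Maathuis and Colombo, 2015, Lemma 7.6].

We call the MAGs of (F5) *canonical*, and the prescribed nodes, at most one per bucket, their *roots*.

By (F2), all edges inside a bucket are circle edges, and the buckets can be ordered so that every $\to$ and $\circ\!\!\to$ points to a later bucket. The words *later* and *last* refer to such an order. Applying (F1) along circle paths, and then (F2), gives:

- **(M)** If $A*\!\!\to B$, then $A*\!\!\to B'$ for every $B'$ in the bucket of $B$. These edges are either all bidirected or all possibly directed.

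## B Proofs of Section 3

Lemma 1 follows from a statement about triangles, Lemma 3. Prop. 1 follows from two applications of splicing, Lemmas 4 and 5.

*Proof of Lemma 1.* (a) Let $A*\!\!\to B$ be the last edge of $p$. By Lemma 3(a,b) there is an edge $A*\!\!\to C$, which is not visible if $A\in\mathbf Z$. Substitute it for the last edge. The result is admissible unless this occurrence of $A$ is interior, $A\in\mathbf Z$, and the new edge is not into $A$. In that case the initial segment ending at $A$ is into $A$, and $A\rhd C$. Apply induction on the length of $p$.

(b) The concatenation is admissible unless both walks are nontrivial, $B\in\mathbf Z$, and $B$ is not a collider. By symmetry we may then assume that $p$ is into $B$ and that $q$ starts with $B\rhd C$. Part (a) gives an admissible walk into $C$. Splice it with the rest of $q$, by induction on the length of $q$. ∎

The next lemma slightly extends Lemma 18 of Jaber et al. [2022]. We prove it directly.

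**Lemma 3 (Triangles).** *Let $B\rhd C$.*

*(a) If $A*\!\!\to B$, then $A*\!\!\to C$, and this edge is bidirected only if $A\leftrightarrow B$.*

*(b) If $A\leftrightarrow B$ or $A\rhd B$, there is no visible edge $A\to C$.*

*(c) If $A*\!\!-\!\!\circ B\circ\!\!-\!\!*\,C$, no visible edge joins $A$ and $C$.*

*Proof.* (a) The nodes $A$ and $C$ are adjacent, by (F1) or because $B\to C$ is invisible. If their edge were not into $C$, the path $\langle B,C,A\rangle$ would contradict (F2). The last claim is (F2) for $\langle A,B,C\rangle$.

(b) Suppose $A\to C$ has a witness $w$. We first note:

$(\dagger)$ If $B*\!\!\to A$, then the edge between $B$ and $C$ is $B\to C$.

Indeed, otherwise that edge has a circle at $B$. Then $B$ is not on $w$, and $w$ followed by $B,C$ is a discriminating path, contrary to (F3).

Now let $A\leftrightarrow B$. Then $B\to C$ by $(\dagger)$. Extending $w$ to $B$, or cutting it at $B$, gives a witness for $B\to C$, a contradiction.

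For $A\rhd B$, use induction on the length of $w$. Let $A'*\!\!\to A$ be its last edge. By (a), $A'*\!\!\to B$ and then $A'*\!\!\to C$. So $A'$ is interior to $w$, which means that $A'\leftrightarrow A$ and that $A'\to C$ has a shorter witness. The bidirected case, applied to $A'\leftrightarrow A\rhd B$, shows that $A'*\!\!\to B$ is not visible. Thus $A'\leftrightarrow B$ or $A'\rhd B$, contradicting the bidirected case or the induction hypothesis.

(c) By symmetry, suppose $A\to C$ is visible. Then $(\dagger)$ excludes $B\circ\!\!\to A$, and (b) excludes $A\circ\!\!-\!\!\circ B$. ∎

*Proof of Proposition 1.* (a) Suppose the rule does not apply. Take a connecting path $p$ in the manipulated graph that meets $\mathbf A$ only in its first node $V$. The nodes of $\mathbf X$ are conditioned on and have no arrowheads. So $p$ and the directed paths from its colliders avoid $\mathbf X$, and the colliders lie in $\mathbf D$.

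Once a definite status path leaves a node by an edge that is not into that node, it stays possibly directed until the next collider or endpoint. Hence all of $p$ lies in $\mathbf D$, provided $V$ does. For rule 2, $V\in\mathbf Z$. For rule 3, either $p$ is into $V$, so that $V\notin\mathbf A(\mathbf Z)$, or $p$ is possibly directed from $V$ to a collider or to $\mathbf Y$. In each case $V\in\mathbf D$. So $p$, read in $\mathcal P$, is a route from $\mathbf A$, a contradiction.

If Pearl's rule does not apply in a diagram $\mathcal G$ of the class, the same argument gives a path from $\mathbf A$ to $\mathbf Y$ within $\mathbf D_{\mathcal G}\subseteq\mathbf D$ that has no edge out of $\mathbf Z$. Lemma 4 turns it into a route, again a contradiction.

(b) By Lemma 5 there is a definite route from $\mathbf A$. Take one, $p$, with the fewest colliders. It meets $\mathbf A$ only in its first node, since we could otherwise start later. Follow the directed path $\delta$ from a collider $B$ up to its first node $W$ in $\mathbf Y\cup\mathbf Z$.

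If $W\in\mathbf Y$, follow $p$ until it first meets $\delta$ and continue along $\delta$. If $W\in\mathbf A$, do the same starting from the other end of $p$, and reverse the result. In both cases the junction is outside $\mathbf Z$, and it is an endpoint or has a tail. We obtain a definite route from $\mathbf A$ with fewer colliders, which is impossible.

So every collider has a directed path to $\mathbf Z\setminus\mathbf A$ that avoids $\mathbf X\cup\mathbf A$. The first edge of $p$ is not a visible edge out of $\mathbf A$. Therefore $p$ is definitely m-connecting given $\mathbf X\cup(\mathbf Z\setminus\mathbf A)$ in $\mathcal P_{\overline{\mathbf X},\underline{\mathbf A}}$. ∎

For $\mathbf Z=\mathbf V$, the next lemma is the known fact that c-components lie within pc-components [Jaber et al., 2019].

**Lemma 4 (Projection).** *Let $\gamma$ be a path from $S$ to $S'$ in a diagram of the class, with no edge out of $\mathbf Z$. Then $\mathcal P$ has a $\mathbf Z$-admissible walk from $S$ to $S'$ that uses only nodes of $\gamma$.*

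*Proof.* Take a shortest counterexample, and consider only walks on its nodes. By minimality, each interior node $V$ is joined to $S$, and to $S'$, by an admissible path on the nodes of the corresponding part of $\gamma$. Lemma 1(b) must not apply. So every interior node lies in $\mathbf Z$, and is therefore a collider on $\gamma$. Moreover, no admissible walk from $S$ or $S'$ is into an interior node of $\gamma$.

It follows that the two paths to $V$ are single edges, since an interior node on either would be a collider. Neither edge is into $V$.

If $S$ and $S'$ are non-adjacent, (F3) makes $V$ a parent of one of them in the MAG of the diagram. If they are adjacent, their edge is not admissible and so is visible. Lemma 3(c) then gives $V\to S$ or $V\to S'$. Either way every interior node is an ancestor of an endpoint, so $\gamma$ is inducing and $S,S'$ are adjacent. Since $\gamma$ is into each endpoint that lies in $\mathbf Z$, (F4) shows that their edge is admissible, a contradiction. ∎

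Call a route *definite* if it is a definite status path and each collider has a directed path to $\mathbf Y\cup\mathbf Z$ in $\mathcal P_{\mathbf D}$. The extremal choice in the next proof comes from Zhang [2006]. Splicing replaces the case analysis that accompanies it there.

**Lemma 5.** *Among the shortest routes from a relevant node, one is definite.*

*Proof.* Let $d(B)$ be the length of a shortest possibly directed path from $B$ to $\mathbf Y\cup\mathbf Z$ in $\mathcal P_{\mathbf D}$. Among the shortest routes, choose $p$ to minimize the sum of $d$ over its nodes. It is a path. Let $A,B,C$ be consecutive on it.

Suppose $A*\!\!\to B\circ\!\!-\!\!*\,C$. Apply Lemma 1(a) to the part ending at $B$, and splice the result with the part starting at $C$. This shortens $p$. The mirror image is excluded in the same way.

Suppose $A*\!\!-\!\!\circ B\circ\!\!-\!\!*\,C$ with $A,C$ adjacent. Their edge is admissible by Lemma 3(c). Splice it with the part ending at $A$, which is trivial or into $A$ if $A\in\mathbf Z$. Then splice likewise at $C$. This also shortens $p$. Hence $p$ has definite status.

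Let $B$ be a collider with $d(B)=k>0$, and let $B=B_0,\dots,B_k$ realize $d(B)$. If $B\rhd B_1$, apply Lemma 1(a) to both halves of $p$ and join them at $B_1$. This replaces $B$ by $B_1$ and possibly drops other nodes, contrary to the choice of $p$. So $B_0\to B_1$. Finally, $B_{i-1}\to B_i\rhd B_{i+1}$ would let us skip $B_i$, by Lemma 3(a). So the whole path $B_0,\dots,B_k$ is directed. ∎

## C Proof of Proposition 2

The closedness of regions is due to Jaber et al. [2019]. The factorization by buckets follows Tian and Pearl [2002] and Jaber et al. [2022]. We derive both from Sec. 3.

*Invariants.* Let $U\in\mathbf C$ have an edge into $V\in\mathcal R^{\mathbf C}_{\mathbf A}$ that is not visible. A circle path leads from $V$ to some $V'$ in the pc-component of $\mathbf A$. Applying Lemma 1(a) along it gives a pc-walk from $U$ into $V'$, and Lemma 1(b) continues this walk to $\mathbf A$. So $U\in\mathcal R^{\mathbf C}_{\mathbf A}$, and regions are closed in $\mathbf C$. Closedness is transitive and is preserved by intersection, which gives the invariants.

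*Termination.* Step 2 shrinks $\mathbf T$. In step 3, $\mathbf R_1\neq\mathbf C$. Also $\mathbf R_2$ misses $\mathbf B$, because no pc-walk in $\mathcal P_{\mathbf C}$ joins $\mathbf B$ to $\mathbf C\setminus\mathbf R_1$. So step 3 shrinks $\mathbf C$.

*Derivation.* Nodes outside $\mathbf D$ are not relevant for $P_{\mathbf x}(\mathbf y,\mathbf z)$. Hence
$$P_{\mathbf x}(\mathbf y,\mathbf z)=P_{\mathbf v\setminus\mathbf d}(\mathbf y,\mathbf z)=\sum_{\mathbf d\setminus(\mathbf y\cup\mathbf z)}Q[\mathbf D].$$
For a union of buckets $\mathbf T$, take any order of its buckets in which the edges $\to$ and $\circ\!\!\to$ of $\mathcal P_{\mathbf T}$ point forward. The chain rule gives
$$Q[\mathbf T]=\prod_{\mathbf B\subseteq\mathbf T}q_{\mathbf T}(\mathbf B),\qquad q_{\mathbf T}(\mathbf B)=P_{\mathbf v\setminus\mathbf t}(\mathbf b\mid\mathbf t_{<\mathbf B}),$$
where $\mathbf T_{<\mathbf B}$ is the union of the earlier buckets. Routes for the query $q_{\mathbf T}(\mathbf B)$ stay in $\mathbf T_{<\mathbf B}\cup\mathbf B$. A route from $\mathbf T_{<\mathbf B}$, cut at its first node in $\mathbf B$, is a pc-walk into $\mathbf B$. Let $\mathbf S\subseteq\mathbf T\setminus\mathbf B$ be a union of buckets. Applying Prop. 1(a) to its later part and then to its earlier part gives
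$$q_{\mathbf T}(\mathbf B)=q_{\mathbf T\setminus\mathbf S}(\mathbf B)\quad\text{if no pc-walk in }\mathcal P_{\mathbf T}\text{ leads from }\mathbf S\cap\mathbf T_{<\mathbf B}\text{ into }\mathbf B.\tag{2}$$

For step 2, choose the order so that the buckets after $\mathbf B$ are exactly its other possible descendants. By (2), $q_{\mathbf T}(\mathbf B')=q_{\mathbf T\setminus\mathbf B}(\mathbf B')$ for all $\mathbf B'\ne\mathbf B$. So $Q[\mathbf T\setminus\mathbf B]=Q[\mathbf T]/q_{\mathbf T}(\mathbf B)$, which is the formula used.

For step 3, let $\mathbf A$ be closed in $\mathbf C$. Tracing a pc-walk into $\mathbf A$ backwards shows that, if it lies in $\mathbf C$, it lies in $\mathbf A$. So (2) gives $Q[\mathbf A]=\prod_{\mathbf B\subseteq\mathbf A}q_{\mathbf C}(\mathbf B)$. Since $\mathbf R_1\cup\mathbf R_2=\mathbf C$, we obtain $Q[\mathbf C]=Q[\mathbf R_1]\,Q[\mathbf R_2]/Q[\mathbf R_1\cap\mathbf R_2]$. ∎

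## D Proof of Theorem 1

We first assemble the theorem, and then prove Lemma 2 and Props. 3 and 4.

*Proof of Theorem 1.* A bucket selected in Phase I contains an edge $U\circ\!\!-\!\!\circ V$ with $V\in\mathbf D$ and $U\notin\mathbf D$, which forces $U\in\mathbf X$. So each move in Phase I shrinks $\mathbf X$. Each move in Phase II shrinks $\mathbf Z$. Both phases therefore terminate.

Every move is an instance of rule 2, and by Prop. 1 it preserves the value of the query in every model of the class. By Lemma 2 and Prop. 2, Phase III terminates and any output is valid and derivable. If the algorithm fails, Props. 3 and 4 give two models for one diagram that agree on $P(\mathbf V)$ and disagree on the current query, hence on the input query. An identifiable effect is therefore returned by CIDP, and so is derivable in the calculus. ∎

*Proof of Lemma 2.* We first show, from the last bucket backwards, that every bucket $\mathbf B$ meeting $\mathbf D$ has a relevant node. If $\mathbf B$ meets $\mathbf Y$, use a trivial route. If it meets $\mathbf Z$, use Prop. 1(a) and the fact that Phase II has stopped. Otherwise some $U\in\mathbf B\cap\mathbf D$ has an edge into a later bucket that meets $\mathbf D$. By induction and (M), $U$ has an edge into a relevant node. This edge is admissible because $U\notin\mathbf Z$, and splicing makes $U$ relevant.

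It remains to show that such a bucket misses $\mathbf X$, for then it lies in $\mathbf D$. The set $\mathbf D$ is a union of buckets after Phase I and only shrinks during Phase II. So if $\mathbf A=\mathbf B\cap\mathbf X$ is nonempty, it was moved in Phase II. Take a shortest circle path from $\mathbf A$ to a relevant node of $\mathbf B$, and follow it by a route for the final query. Just before $\mathbf A$ was moved, this walk lay in the current $\mathbf D$, and its only conditioned nodes were its first node and nodes of the final $\mathbf Z$. It was therefore a route from $\mathbf A$, contrary to Prop. 1(b). ∎

The diagrams for Prop. 3 come from the next lemma. Parts (a) and (b) are variants of Zhang [2008a, Lemma 10] and Perković et al. [2018, Lemmas 48 and 49].

**Lemma 6.** *Let $U$ be a root of a canonical MAG $\mathcal M$.*

*(a) Every possibly directed path from $U$ has a subsequence with the same endpoints that is a directed path in $\mathcal M$. If the path starts with a circle edge, the subsequence can be chosen to do so.*

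*(b) If $U\rhd V$, then $U\to V$ in $\mathcal M$, and adding $U\leftrightarrow V$ to $\mathcal M$ gives a diagram in the class.*

*(c) A definite route from $U$ stays in $\mathbf D_{\mathcal M}$. In $\mathcal M$ it has no edge out of $\mathbf Z$, except possibly a first edge $U\rhd V$.*

*Proof.* (a) Take a shortest possibly directed subsequence $U=V_0,V_1,\dots$, starting with a circle edge if required. Its first edge points forward in $\mathcal M$. Suppose $V_i\circ\!\!-\!\!\circ V_{i+1}$ is the first edge that points backward. Then $V_i$ is a collider in $\mathcal M$ but not in $\mathcal P$, so its neighbors are adjacent by (F3). By (F2) we can skip $V_i$, and this does not change the bucket of the second node. This contradicts minimality.

(b) The edge is $U\to V$ because $U$ is a root. The added edge changes no ancestral relation. So it suffices to replace any inducing path $\gamma=\langle S,\dots,U,V,\dots,S'\rangle$ through the added edge by an inducing path in $\mathcal M$. If $S=U$, use $U\to V$ instead.

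Otherwise $\gamma$ begins $S*\!\!\to V_1\leftrightarrow\cdots\leftrightarrow V_k=U$. These arrowheads all appear in $\mathcal P$, unless $S\circ\!\!-\!\!\circ V_1$. In that case $V_1$ is not the root $U$, and (M) gives $S\leftrightarrow V_2$, so we skip $V_1$. Now apply Lemma 1(a), taking for $\mathbf Z$ the interior nodes of $\gamma$. It gives a collider path from $S$ into $V$. Followed by the rest of $\gamma$, this is an inducing path in $\mathcal M$.

(c) By (a), $U\in\mathbf D_{\mathcal M}$. By (F3), the route has the same colliders in $\mathcal M$ as in $\mathcal P$, and they lie in $\mathbf D_{\mathcal M}$. Every other interior node is an ancestor, along the route, of a collider or an endpoint. The second claim follows from admissibility. ∎

We refer to the operation in (b) as *confounding* the edge. It does not change $\mathbf D_{\mathcal M}$.

*Proof of Proposition 3.* We treat the two places where the algorithm can fail.

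**Failure in Phase I.** Let $\mathbf B$ be the selected bucket. The failed test gives a connecting path $p$ from some $W\in\mathbf B\cap\mathbf X$ to $\mathbf Y$ that meets $\mathbf X$ only in $W$. Its nodes in $\mathbf Z$ are colliders, and its colliders have directed paths to $\mathbf Z$ that avoid $\mathbf X$. By Lemma 3(c), deleting visible edges creates no new definite non-collider. So $p$ has definite status in $\mathcal P$, and has the same colliders in every MAG of the class. Let $A$ be its second node. Either $W\rhd A$ or $A*\!\!\to W$.

If $W\rhd A$, make $W$ a root and confound this edge. Every node of $p$ after $W$ is an ancestor, along $p$, of a collider or of $\mathbf Y$. So the rest of $p$ is a $\mathcal G$-route from $A$, and we have a bow.

If $A*\!\!\to W$, take an edge $U\circ\!\!-\!\!\circ V$ in $\mathbf B$ with $U\in\mathbf X$ and $V\in\mathbf D$, and make $U$ a root of $\mathcal M$. By Lemma 6(a) we may choose $V$ so that $V\in\mathbf D_{\mathcal M}$. Confound $U\to V$. By (M), we can replace the first node of $p$ by $V$ without changing any mark in $\mathcal M$. Every node of the resulting walk is an ancestor, along it, of $V$, of a collider, or of $\mathbf Y$. So it is a $\mathcal G$-route from $V$, and we again have a bow.

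**Failure in Phase III.** Let the failing call have arguments $\emptyset\ne\mathbf C\subsetneq\mathbf T$, and let $\mathbf B^*$ be the last bucket of $\mathbf C$. Let $\mathbf F'$ and $\mathbf F$ be the sets reachable from $\mathbf B^*$ by circle and bidirected edges in $\mathcal P_{\mathbf C}$ and in $\mathcal P_{\mathbf T}$, respectively.

On a pc-walk that is into its last node, every edge after the first is bidirected. So a pc-walk in $\mathcal P_{\mathbf T}$ from $U\notin\mathbf F$ into $\mathbf F$ starts with an edge $U\rhd V$, where $V\in\mathbf F$. The same holds for $\mathcal P_{\mathbf C}$ and $\mathbf F'$. We draw three consequences.

(i) *Every bucket of $\mathbf C\setminus\mathbf F'$ has a node $U$ with $U\rhd V$ for some $V\in\mathbf F'$.* Since step 3 does not apply, a pc-walk in $\mathcal P_{\mathbf C}$ joins the bucket to $\mathbf B^*$. Cut it at its first node in $\mathbf B^*$. It is into that node, because $\mathbf B^*$ is last.

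(ii) *Every bucket $\mathbf B$ of $\mathbf T\setminus\mathbf F$ has a node $U$ with $U\rhd V$ for some $V\in\mathbf F$.* Argue from the last bucket backwards. By (i) we may assume $\mathbf B\subseteq\mathbf T\setminus\mathbf C$. Since step 2 does not apply, a pc-walk in $\mathcal P_{\mathbf T}$ leads from $\mathbf B$ to a possible descendant $W$ in a later bucket. We may assume it is into $W$. Otherwise the preceding node is also a possible descendant in a later bucket, hence a collider, and we stop there. Either $W\in\mathbf F$, or by induction a circle path and one further $\rhd$ edge lead from $W$ to $\mathbf F$. Applying Lemma 1(a) along these edges gives a pc-walk from $\mathbf B$ into $\mathbf F$.

(iii) *Every bucket of $\mathbf F\setminus\mathbf F'$ has a node with a possibly directed edge into a later bucket of $\mathbf F$.* For buckets of $\mathbf C$, this is (i). Any other bucket has a possibly directed edge into a later bucket of $\mathbf T$, since step 2 does not apply. If that bucket is outside $\mathbf F$, apply (ii) to it, followed by (M) and Lemma 3(a).

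The two remaining cases correspond to the two obstructions for marginal effects found by Jaber et al. [2019].

*Case 1: $\mathbf F\subseteq\mathbf D$.* Since $\mathbf C$ is closed in $\mathbf D$, we have $\mathbf F\subseteq\mathbf C$. By (ii), there is an edge $U\rhd V$ with $U\in\mathbf T\setminus\mathbf C$ and $V\in\mathbf C$. Closedness gives $U\notin\mathbf D$, and hence $U\in\mathbf X$.

No circle edge joins $U$ to $\mathbf D$. So by Lemma 3(a,b), $U\rhd V\rhd V'$ implies $U\rhd V'$ whenever $V\in\mathbf D$. By Lemma 2 we may therefore take $V$ to be relevant. Among the relevant $V$ with $U\rhd V$, choose one with a shortest route, and take that route to be definite (Lemma 5). It does not start with an edge $V\rhd V'$, since $V'$ would be a better choice. Make $U$ and $V$ roots and confound $U\to V$. By Lemma 6(c) we have a bow.

*Case 2: $\mathbf F\not\subseteq\mathbf D$.* Form $\mathbf H$ by choosing one node from each bucket of $\mathbf F$. In $\mathbf B^*$ choose a relevant node $V$, using Lemma 2. In the buckets of $\mathbf F\setminus\mathbf F'$ choose the nodes given by (iii). Elsewhere choose arbitrarily. Put $\mathbf H'=\mathbf H\cap\mathbf F'$, and make its nodes the roots of a canonical MAG $\mathcal M$.

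Conditions 1 and 2 of Def. 4 hold by (M) and (iii), and $\mathbf H'\subseteq\mathbf D_{\mathcal M}$ by Lemma 6(a). The node chosen in the last bucket of $\mathbf F\setminus\mathbf D$ has a possibly directed edge into $\mathbf D$, so it lies in $\mathbf X$. Finally, take a definite route from $V$. If it starts with $V\rhd V'$, confound that edge and use the bidirected edge in its place. By Lemma 6(c) the result is a $\mathcal G$-route, so $\mathbf H'\subset\mathbf H$ is an obstruction. ∎

The last proof starts from the parity models of Shpitser and Pearl [2006a,b]. Kivva et al. [2023] stress the need for positivity and give positive models for conditional effects by a different argument.

*Proof of Proposition 4.* All sums are modulo 2. Each node computes some bits and *displays* some of them, and its value is the tuple of displayed bits. A node with nothing to display is an independent coin.

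*The hedge.* Choose a child in $\mathbf H$ for every node of $\mathbf H\setminus\mathbf H'$. Put independent fair latent bits on the edges of a bidirected spanning tree of $\mathbf H$, and let $r_V$ be the sum of the bits at $V$. The vector $(r_V)_{V\in\mathbf H}$ is uniform subject to having sum 0. In particular, every proper subfamily is uniform. Define $(r'_V)_{V\in\mathbf H'}$ in the same way from a tree on $\mathbf H'$. Each $V\in\mathbf H$ computes a bit $b_V$, and displays it if $V\notin\mathbf H'$.

- In model 1, $b_V=r_V+\sum b_U$, where the sum is over the nodes $U$ whose chosen child is $V$.
- In model 2, $b_V=r'_V$ for $V\in\mathbf H'$, and the other $b_V$ are independent fair bits.

In model 1 the map $r\mapsto b$ is a triangular bijection, and $\sum_{\mathbf H}r_V=\sum_{\mathbf H'}b_V$. So in both models $b$ is uniform subject to $\sum_{\mathbf H'}b_V=0$. Under $do(\mathbf x)$ this constraint persists in model 2. In model 1, $(b_V)_{V\in\mathbf H\setminus\mathbf X}$ becomes uniform, because it is a bijective image of a proper subfamily of $r$.

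*The route.* The rest of the construction is common to both models. Take a shortest $\mathcal G$-route from $\mathbf H'$. It is a path that meets $\mathbf H'$ only in its first node and ends at some $Y_0\in\mathbf Y$. Give each of its edges $e$ a fresh fair bit $s_e$. The bit is latent if $e$ is bidirected, and otherwise it is generated and displayed by the tail of $e$. Let $\mathbf K$ consist of $\mathbf H'$ and the nodes of the path. Each $V\in\mathbf K$ computes
$$c_V=b_V\,\mathbb 1[V\in\mathbf H']+\sum_{e\ni V}s_e .$$
Solving backwards from $Y_0$ shows that $(b_{\mathbf H'},s)\mapsto c$ is a bijection. Also $\sum_{\mathbf K}c_V=\sum_{\mathbf H'}b_V$.

For each $V\in\mathbf K$, fix a directed path in $\mathbf D_{\mathcal G}$ from $V$ to $\mathbf Y\cup\mathbf Z$, stopped at its first node in that set. Pass $c_V$ along it as follows. The node $V$ displays a noisy copy of $c_V$, and each later node displays a noisy copy of its predecessor's copy. Every copying step flips the bit independently with probability $1/3$. Let $t$ be the sum of the final copies, which is a function of $(\mathbf Y,\mathbf Z)$.

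*Comparison.* The two observational distributions agree, because the laws of $b$ do. They are strictly positive, because the displayed bits $b_V$ and $s_e$ are jointly uniform and every copy has its own noise.

Now intervene on $\mathbf X$. The set $\mathbf K$ and the copying paths avoid $\mathbf X$. In model 2, $t$ is a sum of independent noise bits, so $P_{\mathbf x}(t=1)<1/2$. In model 1, $c_{Y_0}$ is fair and independent of the collection formed by the other $c_V$, the displayed $b_V$, the noise and the coins. This collection determines $t+c_{Y_0}$. It also determines $\mathbf Z$, because no node of $\mathbf Z$ displays a bit $s_e$ or a copy of $c_{Y_0}$. So in model 1, $P_{\mathbf x}(t=1\mid\mathbf z)=1/2$ for every $\mathbf z$. This cannot hold in model 2, so the models disagree on $P_{\mathbf x}(\mathbf y\mid\mathbf z)$. ∎
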